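\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=3cm]{geometry}
\newtheorem{result}{Result}
\newcommand{\rD}{\mathbf{r}_D}
\newcommand{\rT}{\mathbf{r}_T}
\newcommand{\rP}{\mathbf{r}_P}
\newcommand{\rS}{\mathbf{r}^*}
\newcommand{\vD}{\dot{\mathbf{r}}_D}
\newcommand{\vT}{\dot{\mathbf{r}}_T}
\newcommand{\vS}{\dot{\mathbf{r}}^*}
\newcommand{\z}{\mathbf{z}}
\newcommand{\dz}{\dot{\mathbf{z}}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\x}{\mathbf{x}}

\begin{document}

\title{Motion camouflage emerges from minimax excess energy\\ in fixed-time pursuit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Motion camouflage is usually treated as a constraint that a pursuer accepts for the sake of stealth. We consider a pursuer with no interest in stealth, which must meet an unpredictable, speed-limited target at a fixed time. We prove that if it minimizes its worst-case excess of time-integrated kinetic energy over a straight flight to the capture point, then it is necessarily camouflaged against its own starting point along every piecewise smooth, full-speed flight of the target.
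\end{abstract}

\section{Introduction}

A pursuer that keeps to the line joining its target to a static point has, in the target's eye, the image motion of an object at rest. Srinivasan and Davey \cite{SD} named this behaviour motion camouflage and identified it in the flight of hoverflies, and it was later measured in dragonflies \cite{Mizutani}. The pursuer is called the shadower, the target the shadowee, and the moving line the camouflage constraint line (CCL). The static point may lie behind the shadower, between the two animals, or at infinity.

How would a pursuer fly if it cared only about energy, and could not foresee its target's path? Camouflage removes two of its three degrees of freedom and makes it respond to every sideways movement of the target. One would therefore expect an economical pursuer to leave the CCL.

Work on optimal camouflage has mostly taken the constraint as given. Glendinning \cite{Glen} described all camouflaged paths by one scalar function. Carey and Srinivasan \cite{CS} chose this function to minimize time-integrated kinetic energy against a known flight, and found that the shadower's acceleration must be orthogonal to the line of sight. Ra\~n\'o \cite{Rano} treated a non-holonomic shadower, and Justh, Krishnaprasad and Reddy \cite{JK,RJK} designed feedback laws for camouflage at infinity. We adopt the cost and the finite-horizon capture of \cite{CS}, but remove both the constraint and the knowledge of the flight.

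Two studies come closer to our question. Ghose et al.\ \cite{Ghose} argued that bats hold a constant absolute target direction, which is camouflage at infinity, because this is locally time-optimal against erratic prey. That explanation does not cover a finite static point. Gaspard \cite{Gaspard} computed numerically when an energy-minimizing pursuer should use a finite static point. In that model concealment is rewarded, since it lowers the rate at which the target attempts to escape.

Comparison with a clairvoyant controller, or regret, is a standard measure of performance under uncertainty. Goel and Hassibi \cite{GH} minimize it for linear systems, relative to the total energy of the disturbance, whereas we bound the target's speed at each instant. Our proofs adapt two familiar ideas: the search for a rule whose regret is the same against all extreme opponents, as in minimax prediction \cite{Koolen}, and the stepwise extremal aiming of Krasovskii and Subbotin \cite{KS}.

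We show that for a target of speed at most $v$, to be met at time $t_f$, the least worst-case excess energy is $v^2t_f/6$. It is attained by being, at each time $t$, a fraction $t/t_f$ of the way from one's starting point to the target. This is motion camouflage, and every optimal strategy must reproduce it on every piecewise smooth, full-speed flight. We also prove that static point camouflage attains the best possible energy \emph{ratio} when the initial separation exceeds $vt_f$, and we locate an optimal static point when a lower bound on the target's net displacement is known. When the target's range history is known, we determine exactly when a path satisfying the orthogonality condition of \cite{CS} remains optimal among unconstrained strategies. We know of no earlier proof that camouflage against a finite point is optimal when it is neither imposed nor rewarded. Each result is stated after the calculation that proves it.

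\section{Background}

Let $\rD(t)$ and $\rT(t)$, $0\le t\le t_f$, be the positions of shadower and shadowee in three dimensions. Their starting points are given and lie a distance $d>0$ apart. As in \cite{Glen,CS}, the shadower is camouflaged against the point $\rP$ if
\begin{equation}
\rD(t)=\rP+k(t)\,(\rT(t)-\rP) \label{eq:mc}
\end{equation}
for a continuous scalar function $k$.

A \emph{flight} is a Lipschitz path $\rT$ with $|\vT|\le v$. It is \emph{full-speed} if $|\vT|=v$ almost everywhere. A full-speed flight is \emph{regular} if it consists of finitely many pieces, on each of which the heading is absolutely continuous with square-integrable turning rate $\omega$. This includes every piecewise smooth, full-speed flight.

A \emph{strategy} assigns to each flight an absolutely continuous path $\rD$, with the given starting point, with $\rD(t_f)=\rT(t_f)$, and with finite energy
\[
J=\frac12\int_0^{t_f}|\vD|^2\,dt .
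\]
We require only that it does not anticipate: two flights that agree up to time $t$ receive responses that agree up to time $t$. In particular, (\ref{eq:mc}) is not assumed.

A pursuer that knew the capture point would fly there at constant velocity, at a cost $J_0=|\rT(t_f)-\rD(0)|^2/(2t_f)$. The \emph{excess energy} is
\begin{equation}
E=J-J_0=\frac12\int_0^{t_f}\Big|\vD-\frac{\rD(t_f)-\rD(0)}{t_f}\Big|^2dt . \label{eq:E}
\end{equation}
The second form shows that $E$ is unchanged when an affine function of time is added to $\rD$. Our problem is to minimize the supremum of $E$ over all flights.

\section{Procedure}

\subsection{The ramp laws}

For a Lipschitz path $\x$ and a function $k$ with Lipschitz derivative, expanding both sides gives
\begin{equation}
\Big|\frac{d}{dt}(k\x)\Big|^2=\frac{d}{dt}\big(k\dot k|\x|^2\big)-k\ddot k|\x|^2+k^2|\dot\x|^2 . \label{eq:id}
\end{equation}
For $0\le k_0<1$, define the \emph{ramp law} $\rS$ to be (\ref{eq:mc}) with
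\[
k=k_0+bt,\qquad b=(1-k_0)/t_f ,
\]
and with $\rP$ on the initial line of sight, a distance $dk_0/(1-k_0)$ behind the shadower. If $\x=\rT-\rT(0)$, then $\rS$ differs from $k\x$ by an affine function of time. By (\ref{eq:E}) and (\ref{eq:id}), its excess energy is
\begin{equation}
E^*=\frac12\int_0^{t_f}k^2|\vT|^2dt-\frac{k_0}{2t_f}\,|\rT(t_f)-\rT(0)|^2 . \label{eq:ramp}
\end{equation}
For $k_0=0$ the static point is the shadower's starting point, and the law is
\begin{equation}
\rS(t)=\rD(0)+\frac{t}{t_f}\,\big(\rT(t)-\rD(0)\big). \label{eq:law}
\end{equation}
It has $E^*\le v^2t_f/6$, with equality on every full-speed flight.

\subsection{A shadowee that veers away}\label{sec:veer}

We now compare an arbitrary strategy with a camouflaged one, in units with $v=1$. Fix $t_0<t_f$. Let $\rS$ be a strategy of the form (\ref{eq:mc}), with energy $J^*$, whose function $k$ is Lipschitz and independent of the flight. Suppose that on $[t_0,t_f]$ this function is non-negative and has constant slope $b>0$. Write $\z=\rD-\rS$ and $\uu=\vT$, and define
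\begin{equation}
\Pi(t)=\int_0^t\Big(\frac12|\dz|^2+\dz\cdot\vS\Big)-b\,\z(t)\cdot(\rT(t)-\rP)+k(t)|\z(t)| . \label{eq:Pi}
\end{equation}
Since $\z$ vanishes at both ends, $\Pi(0)=0$ and $\Pi(t_f)=J-J^*$. On $[t_0,t_f]$ we have $\vS=b(\rT-\rP)+k\uu$, so
\begin{equation}
\frac{d}{dt}\big(\Pi-k|\z|\big)=\frac12|\dz|^2+(k\dz-b\z)\cdot\uu . \label{eq:dPi}
\end{equation}

Take any full-speed flight up to time $t_0$, and continue it as follows. Divide $[t_0,t_f]$ into intervals $[t_i,t_{i+1}]$ of length $h$. On each, the shadowee holds a constant unit velocity $\uu_i$ with
\[
\z(t_i)\cdot\uu_i=-|\z(t_i)| .
\]
In words, it flies opposite to the shadower's latest deviation from $\rS$. This defines a flight, because $\z(t_i)$ depends only on the flight up to $t_i$. Integrating (\ref{eq:dPi}) by parts,
\begin{equation}
\Pi(t_{i+1})-\Pi(t_i)=\Big[k\,(|\z|+\z\cdot\uu_i)\Big]_{t_i}^{t_{i+1}}
+\int_{t_i}^{t_{i+1}}\Big(\frac12|\dz|^2-2b\,\z\cdot\uu_i\Big). \label{eq:step}
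\end{equation}
The bracketed quantity is zero at $t_i$ and non-negative at $t_{i+1}$. Throughout the interval $\z\cdot\uu_i\le\int_{t_i}^{t_{i+1}}|\dz|$. Hence (\ref{eq:step}) is at least
\begin{equation}
\int_{t_i}^{t_{i+1}}\Big(\frac12|\dz|^2-2bh|\dz|\Big)\ge-2b^2h^3 . \label{eq:loss}
\end{equation}
Summing over the intervals and letting $h\to0$, we obtain
\begin{equation}
\sup\,(J-J^*)\ \ge\ \Pi(t_0), \label{eq:key}
\end{equation}
where the supremum is over the full-speed continuations of the given flight.

Taking $t_0=0$ and the law (\ref{eq:law}), we see that every strategy has worst-case excess at least $v^2t_f/6$. So (\ref{eq:law}) is optimal.

\subsection{Camouflage is forced}

An optimal strategy might still conceivably differ from (\ref{eq:law}), for instance by guessing one particular flight and saving energy on it. We exclude this by using (\ref{eq:key}) at every time $t_0$.

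Choose units with $v=t_f=1$. Let $\rS$ be a ramp law, and suppose that a strategy satisfies $J\le J^*+\epsilon$ on all full-speed flights, where $0\le\epsilon\le1$. Then $\Pi(t)\le\epsilon$ at all times on all such flights. Consider a piece $[a,a']$ of a regular flight, and suppose that $\z=0$ on $[0,a]$. Put
\[
g_\pm=|\z|\pm\z\cdot\uu\ \ge0 .
\]
For $t\in[a,a']$, integrating (\ref{eq:dPi}) by parts gives
\[
\Pi(t)=kg_++\int_a^t\Big(\frac12|\dz|^2-2b\,\z\cdot\uu-k\,\z\cdot\dot\uu\Big).
\]
Here $2\z\cdot\uu=g_+-g_-$. The vector $\dot\uu$ has length $\omega$ and is normal to $\uu$, and the component of $\z$ normal to $\uu$ has length $\sqrt{g_+g_-}$. Therefore
\[
k\,\z\cdot\dot\uu\le k\omega\sqrt{g_+g_-}\le bg_-+\frac{k^2\omega^2}{4b}\,g_+ .
\]
The terms in $g_-$ cancel, and $\Pi(t)\le\epsilon$ implies
\begin{equation}
kg_++\frac12\int_a^t|\dz|^2\ \le\ M(t):=\epsilon+\int_a^t\Big(b+\frac{k^2\omega^2}{4b}\Big)g_+ . \label{eq:M}
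\end{equation}
If $k(a)>0$ and $\epsilon=0$, then $g_+\le M/k(a)$, and Gronwall's inequality gives $M=0$. So $\z=0$ on the piece.

If $k(a)=0$, then $a=0$, $k=t$ and $b=1$. Suppose first that $\epsilon>0$. From (\ref{eq:M}) we have $g_+\le M/t$ and, by the Cauchy--Schwarz inequality, $g_+\le2|\z|\le\sqrt{8tM}$. Set
\[
\Gamma(t)=\frac14\int_0^t s\,\omega(s)^2ds,\qquad N=Me^{-\Gamma}.
\]
Since $\dot M\le g_++\dot\Gamma M$, it follows that
\[
\dot N\le\min\big\{\sqrt{8tN},\ N/t\big\}.
\]
The first bound gives $\sqrt N\le\sqrt\epsilon+t^{3/2}$, so $N\le4\epsilon$ for $t\le\epsilon^{1/3}$. The second shows that $N/t$ does not increase. Thus $N\le4\epsilon^{2/3}$ on the whole piece, and
\begin{equation}
\int_0^{a'}|\dz|^2\le8\,\epsilon^{2/3}e^{\Gamma(a')} . \label{eq:stab}
\end{equation}
If $\epsilon=0$, then (\ref{eq:stab}) holds with every small positive $\epsilon$, so again $\z=0$ on the piece.

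By induction over the pieces, $\epsilon=0$ forces $\z=0$ along every regular flight. If the flight has only one piece, we may combine (\ref{eq:stab}) with $|\z|^2\le\frac14\int_0^1|\dz|^2$, which holds because $\z$ vanishes at both ends. Restoring the units, we have proved our main result.

\begin{result}\label{res:main}
Among all strategies, camouflaged or not, the least worst-case excess energy is $v^2t_f/6$. It is attained by the camouflage law (\ref{eq:law}), and every strategy that attains it coincides with (\ref{eq:law}) on every regular flight.

If a strategy has worst-case excess at most $(\frac16+\epsilon)v^2t_f$, with $0<\epsilon\le1$, then on every regular flight without corners its distance from (\ref{eq:law}) satisfies
\[
\max_t|\rD-\rS|\le\sqrt2\;\epsilon^{1/3}\,vt_f\,\exp\Big(\frac18\int_0^{t_f}t\,\omega^2dt\Big).
\]
\end{result}

The argument applied to every ramp law, so none of them can be improved upon in the following sense.

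\begin{result}\label{res:adm}
Let $0\le k_0<1$. A strategy that uses no more energy than the ramp law on each full-speed flight coincides with it on every regular flight.
\end{result}

Full-speed polygons are uniformly dense among all flights. Hence, if the strategy is also continuous in the uniform norm, the coincidence in both results extends to every flight.

\subsection{Orthogonality and angular momentum}\label{sec:ang}

We next ask when the optimal paths of \cite{CS} are optimal without the constraint. Here we can allow any power law
\[
J_p=\frac1p\int_0^{t_f}|\vD|^p\,dt,\qquad p>1,
\]
including the case $p=3$ of work against quadratic drag. Put the origin at the static point, and write $\rT=R\e$ and $\rS=\rho\e$, where $|\e|=1$ and $|\dot\e|=\Omega$. The functions $R$, $\rho$ and $\Omega$ are fixed in advance, with $\rS(0)=\rD(0)$, $\rho(t_f)=R(t_f)$ and $\rho>0$ for $t>0$. Define the speed, the radial and transverse momenta, and the angular momentum of $\rS$ by
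\[
V=\sqrt{\dot\rho^2+\rho^2\Omega^2},\qquad m=V^{p-2}\dot\rho,\qquad n=V^{p-2}\rho\Omega,\qquad \ell=\rho n .
\]
The Euler--Lagrange equation for the cost $J_p^*=\frac1p\int V^p$ is
\begin{equation}
\dot m=n\Omega . \label{eq:EL}
\end{equation}
For $p=2$ this reads $\ddot\rho=\Omega^2\rho$, which is the orthogonality condition of \cite{CS}.

Suppose that $\Omega$ is integrable, that $m$ and $n$ are absolutely continuous, that (\ref{eq:EL}) holds, and that $\ell$ does not decrease. Then $\gamma=\dot n+m\Omega=\dot\ell/\rho$ is non-negative and integrable. Fix a plane through the origin containing $\e(0)$, and let $\e^\perp$ be $\e$ turned through a right angle in it. A \emph{zigzag} is a flight in this plane with $\dot\e=\eta_i\Omega\e^\perp$, $\eta_i=\pm1$, on successive intervals $[t_i,t_{i+1}]$ of length $h$.

Given any strategy, put $\z=\rD-\rS$ and $\zeta=\z\cdot\e^\perp$, and choose the signs so that $\eta_i\zeta(t_i)=-|\zeta(t_i)|$. The shadowee thus turns away from the side of the CCL on which it finds the shadower. The momentum $\mathbf q=V^{p-2}\vS=m\e+\eta_in\e^\perp$ satisfies $\dot{\mathbf q}=\eta_i\gamma\e^\perp$ on each interval, by (\ref{eq:EL}). Convexity and integration by parts give
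\[
J_p-J_p^*\ \ge\ \int_0^{t_f}\dz\cdot\mathbf q
=\sum_{0<t_i<t_f}n(t_i)\,(\eta_{i-1}-\eta_i)\,\zeta(t_i)-\sum_i\int_{t_i}^{t_{i+1}}\eta_i\zeta\gamma .
\]
Every term of the first sum is non-negative. The second sum is at most $\sup_{|t-t'|\le h}|\zeta(t)-\zeta(t')|\int\gamma$. If $J_p$ is bounded over zigzags, then H\"older's inequality and the integrability of $\Omega$ make the functions $\zeta$ equicontinuous, so this bound tends to zero with $h$. Whether or not $J_p$ is bounded, therefore, every strategy satisfies
\begin{equation}
\sup_{\text{zigzags}}J_p\ \ge\ J_p^* . \label{eq:zig}
\end{equation}

For the converse, take $R$ and $\Omega$ smooth and positive, and admit exactly the flights $R\e$ with the given $\e(0)$ and $|\dot\e|\le\Omega$. Let $\rho$ be a smooth solution of (\ref{eq:EL}) with $V>0$. By convexity, $\rho$ minimizes $\int V^p$ for its end values. So $\rho\e$ costs at most $J_p^*$ on every admitted flight, and no path camouflaged against the origin costs less on a flight with $|\dot\e|=\Omega$.

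If $\dot\ell<0$ somewhere, choose a smooth non-zero $\chi\ge0$ supported in an interior interval on which $\dot\ell<0$. For small $\delta>0$ consider the delayed response
\[
\rD(t)=\rho(t)\,\e\big(t-\delta\chi(t)\big).
\]
This is a strategy. Its angular speed is at most $\Omega(t-\delta\chi)(1-\delta\dot\chi)=\Omega-\delta\frac{d}{dt}(\Omega\chi)+O(\delta^2)$. Since $\partial(V^p/p)/\partial\Omega=\ell$, its cost on every admitted flight is at most
\[
J_p^*+\delta\int_0^{t_f}\dot\ell\,\Omega\chi\,dt+O(\delta^2)<J_p^* .
\]

\begin{result}\label{res:ang}
Let the shadowee's range $R$ from the static point, and the bound $\Omega$ on its angular speed, be known smooth positive functions. Let the shadower start on the CCL, and let $\rho$ be a smooth solution of (\ref{eq:EL}) with the required end values, with $V>0$, and with $\rho>0$ for $t>0$. Then, for any $p>1$, the law $\rD=\rho\e$ minimizes the worst-case value of $J_p$ among all strategies if and only if its angular momentum $\ell$ never decreases. If $\ell$ decreases somewhere, no strategy camouflaged against that point is optimal.
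\end{result}

\section{Examples of camouflage that is optimal without being imposed}

\subsection{A target with limited turning rate}

The lower bound in Result~\ref{res:main} does not depend strongly on instantaneous turns. Take $v=t_f=1$ and the law (\ref{eq:law}), and admit only full-speed flights without corners and with $\omega\le\bar\omega$. In Section~\ref{sec:veer}, let the shadowee turn towards each $\uu_i$ as fast as it can. Then $\uu\ne\uu_i$ for a time at most $\pi/\bar\omega$ in each interval.

We may suppose that $E\le1/6$ on the resulting flight. By (\ref{eq:E}), $\|\dz\|_{L^2}\le\sqrt{2E}+\sqrt{2E^*}$, and so $|\z|\le1$. During a turn, the integrand in (\ref{eq:step}) gains the term $(k\dz-\z)\cdot(\uu-\uu_i)\ge-2|\dz|-2$. The integrand in (\ref{eq:loss}) is then at least $-2(h+1)^2-2\ge-2h^2-8$. Hence
\[
E\ge\frac16-2h^2-\frac{8\pi}{\bar\omega h}.
\]
Taking $h$ of order $\bar\omega^{-1/3}$, we find that (\ref{eq:law}) is optimal against such targets to within a relative error $O\big((\bar\omega t_f)^{-2/3}\big)$ as $\bar\omega t_f\to\infty$.

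\subsection{A target at constant range}

Let $R$ and $\Omega$ be constant, so that the shadowee moves at bounded speed on a sphere, and let the shadower start at the centre. Equation (\ref{eq:EL}) expresses $\ddot\rho$ as a function of $(\rho,\dot\rho)$ that is homogeneous of degree one and smooth away from zero, hence Lipschitz. The solution with $\rho(0)=0$ and $\dot\rho(0)>0$ therefore exists on $[0,t_f]$. By (\ref{eq:EL}) both $m$ and $\rho$ increase, and we scale the solution so that $\rho(t_f)=R$.

The identity $m^2/V^{2p-2}+\rho^2\Omega^2/V^2=1$ shows that $V$ increases. The Hamiltonian $(1-1/p)V^p-\Omega\ell$ is constant, so $\ell$ increases too. By Result~\ref{res:ang}, camouflage minimizes the worst-case cost for every $p>1$. For $p=2$ the law is $\rho=R\sinh\Omega t/\sinh\Omega t_f$.

The criterion can also fail. If $p=2$ and the shadower starts on the CCL with $\rho(0)>R/\cosh\Omega t_f$, then $\dot\rho(0)<0$ and $\ell$ decreases at first. Camouflage against the centre then has a strictly positive price.

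\subsection{A target known to fly fairly straight}

Return to the excess energy $E$, with $v=t_f=1$, and admit only flights whose net displacement is at least $\sigma$. Suppose first that $1/\sqrt3<\sigma<1$, and take the ramp law with $k_0=(3\sigma^2-1)/2$. By (\ref{eq:ramp}),
\begin{equation}
E^*\le\frac{1+k_0+k_0^2}{6}-\frac{k_0\sigma^2}{2}=\frac{1-k_0^2}{6}, \label{eq:sig}
\end{equation}
with equality for full-speed flights of displacement exactly $\sigma$.

To prove that no strategy does better, add $(1-t)(\rT(0)-\rD(0))$ to each of its responses. This leaves $E$ unchanged, so we may suppose that both animals start at the origin. Put
\[
R=t\sqrt{\frac{k+2k_0}{3k}},\qquad\rho=kR .
\]
Then $R(1)=\sigma$, and differentiation gives $k^2R\dot R=(k^3-k_0^3)/(3b)$. It follows that
\begin{equation}
\frac{d}{dt}\big(k^2R\dot R\big)=k^2,\qquad
\frac{d}{dt}\big(k^4R^2(1-\dot R^2)\big)=4bk^3R^2 . \label{eq:two}
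\end{equation}
By the second equation $|\dot R|<1$ for $t>0$, so we may set $\Omega=\sqrt{1-\dot R^2}/R$. Every zigzag is then a full-speed flight of displacement $\sigma$. The first equation gives
\[
\ddot\rho=2b\dot R+k\ddot R=k(1-\dot R^2)/R=\Omega^2\rho ,
\]
which is (\ref{eq:EL}). The second says that $\ell^2=\rho^4\Omega^2$ increases, and that it equals $t^3$ times a smooth positive function. Hence $\Omega=\ell/\rho^2$ is integrable, and $m=\dot\rho$ and $n=\ell/\rho$ are absolutely continuous.

All the hypotheses of (\ref{eq:zig}) hold. Since $J_0$ is the same on all zigzags, every strategy has worst-case excess at least the right side of (\ref{eq:sig}). For $\sigma\le1/\sqrt3$, the lower bound $1/6$ follows by restricting to displacements slightly greater than $1/\sqrt3$, and (\ref{eq:law}) attains it.

\begin{result}\label{res:sig}
Suppose it is known that $|\rT(t_f)-\rT(0)|\ge\sigma vt_f$, where $0\le\sigma<1$, and let
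\[
k_0=\max\Big\{0,\ \frac{3\sigma^2-1}{2}\Big\}.
\]
The least worst-case excess energy among all strategies is $(1-k_0^2)\,v^2t_f/6$. It is attained by the ramp law whose static point lies a distance $dk_0/(1-k_0)$ behind the shadower's starting point.
\end{result}

Thus this static point stays at the start until $\sigma=1/\sqrt3$, and recedes to infinity as $\sigma\to1$.

\subsection{Relative energy}

Camouflage remains optimal if the difference $J-J_0$ is replaced by the ratio $J/J_0$. Choose units with $v=d=1$, put $\rP=\rD(0)=\mathbf0$, and suppose that $t_f<1$. By continuity there is a $\tau\in(0,1)$ with
\begin{equation}
\tau^2+\beta=\frac{vt_f}{d},\qquad\text{where}\quad\beta=(1-\tau)\big(\tau^2(3+\tau)\big)^{1/3}. \label{eq:tau}
\end{equation}
Since $\beta>\tau(1-\tau)$, we have $\tau<t_f$. Let $w=(1-\tau)^2/\beta$, and let $\rS=k\rT$ with
\begin{equation}
k=\frac{wt}{1-t}\quad(t\le\tau),\qquad k=\frac{t-\tau^2}{\beta}\quad(t\ge\tau). \label{eq:kratio}
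\end{equation}
Both $k$ and $\dot k$ are continuous at $\tau$, and $k(t_f)=1$. By (\ref{eq:id}),
\[
2J^*-\frac{|\rT(t_f)|^2}{\beta}=\int_0^{t_f}k^2|\vT|^2dt-\int_0^\tau k\ddot k\,|\rT|^2dt .
\]
Now $k\ddot k\ge0$ and $|\rT|\ge1-t$. So the right side takes its greatest value $K$ on the full-speed flights that head straight for the origin until time $\tau$. On these flights $\rS$ has constant velocity, of magnitude $w$, until $\tau$. Applying (\ref{eq:id}) on $[0,\tau]$ gives
\[
K=w^2\tau-k(\tau)\dot k(\tau)(1-\tau)^2+\int_\tau^{t_f}k^2dt
=\frac{\beta^3-\tau^2(3+\tau)(1-\tau)^3}{3\beta^2}=0 .
\]
Hence $J^*\le(t_f/\beta)J_0$, with equality on all these flights.

For any other strategy, apply Section~\ref{sec:veer} to this head-on approach, with $t_0=\tau$ and $b=1/\beta$. The constant velocity of $\rS$ before $\tau$ equals $b\,\rT(\tau)+k(\tau)\uu$, where $\uu$ is the head-on velocity. So (\ref{eq:Pi}) gives
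\[
\Pi(\tau)=k(\tau)\big(|\z(\tau)|+\z(\tau)\cdot\uu\big)\ge0 .
\]
By (\ref{eq:key}), $\sup\,(J-(t_f/\beta)J_0)\ge0$. Since $J_0\ge(1-t_f)^2/(2t_f)$, we conclude that $\sup J/J_0\ge t_f/\beta$.

If instead $t_f\ge1$, the shadowee can be at a small distance $\delta$ from the origin at time $t_f-\delta$. It could then finish at the origin, where $J_0=0$, so a strategy with $J\le CJ_0$ cannot yet have moved. If the shadowee now retreats to distance $2\delta$, then $J\ge2\delta$ while $J_0=2\delta^2/t_f$.

\begin{result}
If $vt_f<d$, the least $C$ for which some strategy guarantees $J\le CJ_0$ is $1+\tau^2/\beta$, with $\tau$ and $\beta$ given by (\ref{eq:tau}). It is attained by camouflage against the starting point, with $k$ as in (\ref{eq:kratio}). If $vt_f\ge d$, no strategy guarantees a finite ratio.
\end{result}

For example, $\tau=1/2$ gives $vt_f/d\approx0.73$ and $C\approx1.52$.

\section{Possible Applications}

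\subsection{Guidance}

Differentiating a ramp law puts it in feedback form:
\[
\vD=\frac{\rT-\rD}{t_f-t}+k\,\vT,\qquad \ddot{\mathbf r}_D=k\,\ddot{\mathbf r}_T+2\dot k\,\vT .
\]
The shadower closes the present gap over the time remaining, and copies a growing fraction of the shadowee's velocity. It need not keep the static point in view. The component of the second equation normal to the line of sight is the augmented proportional navigation law called MCPN in \cite{CS}. For $k_0=0$ the geometry is that of classical three-point guidance \cite{Shneydor}, and the same law is optimal for every value of $v$.

\subsection{Distinguishing stealth from economy}

In this model the three types of camouflage are not equally good evidence of stealth.

\emph{Static point at or behind the start.} By Results~\ref{res:main}, \ref{res:adm} and~\ref{res:sig}, economy alone can produce this geometry. The excess-energy explanation can be tested on reconstructed flights, since it predicts that the ratio $k$ of the two animals' distances from the static point grows linearly in time.

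\emph{Static point at infinity.} This is the limit of Result~\ref{res:sig} for straight flights, but it is costly against erratic ones. The shadower must copy all motion normal to the initial line of sight. By (\ref{eq:E}), a closed full-speed loop in the normal plane forces $E\ge v^2t_f/2$, three times the optimum.

\emph{Static point between.} Here $k(0)<0$, so a camouflaged capture path must reach $\rP$. Until it first does so, replace it by the path on the ray from $\rP$ through $\rD(0)$ that has the same distance from $\rP$. This requires no prediction and removes the transverse velocity. It never costs more, and it costs strictly less whenever the line of sight turns during that stage. A capture of this type therefore calls for an explanation other than energy.

\section{Conclusion}

A pursuer that must meet a speed-limited target at a fixed time, and that minimizes its worst-case excess energy, is motion-camouflaged on every regular flight, although its objective makes no reference to being seen. When the target's range history is known, the orthogonality condition of \cite{CS} needs one addition to give optimality among all strategies: the shadower's angular momentum must never decrease.

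The model gives the shadower exact knowledge of the target's present position and places no limit on its acceleration. We have proved uniqueness only for the quadratic excess energy. Whether camouflage also emerges when the capture time is free, or when sensing is delayed, remains open.

\end{document}
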